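# An eigenvalue condition implying slow mixing of single-site dynamics for the ferromagnetic Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Consider the zero-field ferromagnetic Ising model on a graph with $n$ vertices, maximum degree $\Delta$ and principal eigenvalue $\rho$. Hayes proved that the Glauber dynamics mixes in $O(n\log n)$ steps when the inverse temperature satisfies $\beta\le(1-\varepsilon)/\rho$.*

*We show that this criterion locates the threshold for polynomial mixing on every sequence of graphs with $\rho^2/\Delta\gg\log^7 n$, and on every sequence of regular graphs with $\Delta\gg\log n$. No expansion is assumed. On these graphs, for fixed $\varepsilon$ and $\beta\ge(1+\varepsilon)/\rho$, the mixing time is $\exp(\Omega(\rho^2/(\Delta\log^6 n)))$ in the first case and $\exp(\Omega(\Delta))$ in the second. The first exponent is optimal up to the logarithmic factor, and the second up to a constant. Both bounds also hold for systematic scan.*

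*We also give a lower bound on the relaxation time that needs no relation between $\Delta$ and $n$. Finally, on arbitrary graphs, mixing is superpolynomial once $\tanh\beta\ge(\ln^5 n)/\rho$.*

## 1 Introduction

Fix a graph $G=(V,E)$ with $n$ vertices, or *sites*, and at least one edge. Write $\Delta$ for its maximum degree, $A$ for its adjacency matrix and $\rho$ for the largest eigenvalue of $A$, so that $\sqrt\Delta\le\rho\le\Delta$. The ferromagnetic Ising model at inverse temperature $\beta\ge0$, with no external field, is the distribution
$$\pi(\sigma)\propto\exp\Big(\beta\sum_{uv\in E}\sigma_u\sigma_v\Big),\qquad \sigma\in\{-1,1\}^V .$$
A step of the *heat bath Glauber dynamics* resamples the spin at a uniformly random site, given all the other spins. In *systematic scan*, the sequence of sites is fixed in advance.

Hayes [11] showed that both dynamics mix rapidly, for a general spin system, when the influence matrix has operator norm at most $1-\varepsilon$. For the Ising model that matrix is at most $(\tanh\beta)A$. Hence the Glauber dynamics mixes in $O((n\log n)/\varepsilon)$ steps whenever $\tanh\beta\le(1-\varepsilon)/\rho$. This gives each graph its own range of temperatures, and we ask how far the range can be extended *on a given graph*.

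EXAMPLE: THE COMPLETE GRAPH. Here $\rho=n-1$, and mixing takes exponential time for $\beta\ge(1+\varepsilon)/\rho$ (see [17]). The range cannot be extended by any constant factor.

EXAMPLE: TREES. On a deep complete $b$-ary tree, $\rho$ is close to $2\sqrt b$, while the relaxation time is $O(n)$ whenever $\tanh\beta<1/\sqrt b$ [2]. The criterion loses a factor of two.

Later work extended the criterion to other matrix norms [8] and to the non-backtracking matrix [10]. Lower bounds near $1/\rho$ have required special structure. Slow mixing beyond the uniqueness threshold is known for sparse random graphs [6, 20]. It also follows from the concentration results of Deb and Mukherjee [5] for nearly regular graphs of growing degree whose second eigenvalue is at most a fixed fraction of the first. The known lower bounds valid on all graphs have order $n\log n$ [7, 12].

The closest work without an expansion hypothesis concerns percolation. Christoph, Morawski and Wigderson [4], extending a theorem for dense graphs [3], showed that $1/\rho$ is the critical probability on essentially any finite graph. Above it there is typically a cluster of size $\Omega(\rho)$, although the behavior is subtler when $\rho$ is comparable to $\sqrt\Delta$. Large clusters give large spin correlations, but the resulting bound on the relaxation time is never more than $n^2$.

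We show that the criterion is sharp on every graph for which $\rho$ exceeds $\sqrt\Delta$ by a suitable power of $\log n$. Throughout, $0<\varepsilon\le1$, and $c$ denotes a positive absolute constant that may change between statements. The mixing time $\tau$ is counted in single-site updates.

**Theorem 1.** *On any graph, if $\tanh\beta\ge(1+\varepsilon)/\rho$, then the Glauber dynamics and every systematic scan satisfy*
$$\tau\ \ge\ \frac{1}{130\,n^4}\exp\Big(\frac{c\,\varepsilon^5\rho^2}{\Delta\ln^6 n}\Big).$$

For regular graphs we remove the logarithms from the exponent.

**Theorem 2.** *There are $c_\varepsilon,C_\varepsilon>0$ such that, on any $\Delta$-regular graph with $\Delta\ge C_\varepsilon\ln n$, if $\tanh\beta\ge(1+\varepsilon)/\Delta$, then the Glauber dynamics and every systematic scan satisfy $\tau\ge e^{c_\varepsilon\Delta}$.*

Thus, if $\rho^2/\Delta\gg\ln^7n$, or if $G$ is regular and $\Delta\gg\ln n$, the mixing time of the Glauber dynamics jumps from $O(n\log n)$ to superpolynomial at $\beta=(1+o(1))/\rho$. Complete bipartite graphs show that the exponent cannot in general exceed a constant times $\rho^2/\Delta$ (Proposition 15).

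Theorems 1 and 2 say nothing when $n$ is very large compared with $\Delta$. The next result covers that case. Below the threshold, Hayes's theorem bounds the relaxation time $\tau_{\rm rel}$ of the Glauber dynamics by $n/\varepsilon$.

**Theorem 3.** *On any graph, if $\tanh\beta\ge(1+\varepsilon)/\rho$, then*
$$\tau_{\rm rel}\ \ge\ \frac n3\exp\Big(\frac{c\,\varepsilon^2(\rho^2/\Delta)^{1/7}}{\ln\Delta}\Big).$$

Without expansion, the total magnetization need not have a bottleneck: consider many loosely connected cliques. We must therefore find a set of sites whose magnetization does. We do this by finding a *deterministic* set $W$ such that, except with exponentially small probability, a *single* percolation cluster has many neighbors at *every* site of $W$.

## 2 Main Results

We allow a separate coupling $\beta_{uv}=\beta_{vu}\ge0$ for each pair of sites, with $\beta_{vv}=0$, so that $\pi(\sigma)\propto\exp(\sum_{\{u,v\}}\beta_{uv}\sigma_u\sigma_v)$. Inequalities between matrices or vectors are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. *Percolation with matrix $p$* opens each pair $uv$ independently with probability $p_{uv}$. Its *clusters* are the components of the open graph.

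We use Griffiths' first inequality: in any model of this form, every product of spins has non-negative expectation.

**Definition 4.** The *mixing time* $\tau$ is the least number of updates after which, from every initial state, the total variation distance from $\pi$ is at most $1/4$. The *relaxation time* is $\tau_{\rm rel}=\sup_F \mathrm{Var}_\pi(F)/\mathcal E(F)$, over non-constant $F$. Here $\mathcal E(F)=\frac12\mathbf E(F(\sigma)-F(\sigma'))^2$, where $\sigma\to\sigma'$ is one step of the stationary Glauber dynamics. For $W\subseteq V$, put
$$\sigma(W)=\sum_{v\in W}\sigma_v,\qquad b(W)=\pi\big(|\sigma(W)|\le1\big).$$

**Observation 5.** *For non-empty $W$, the Glauber dynamics and every systematic scan satisfy $\tau\ge 1/(13\,b(W))$. Moreover,*
$$\tau_{\rm rel}\ge \frac{n\,(1-b(W))}{4\,|W|\,b(W)}.$$

*Proof.* Write $b=b(W)$. For the first bound we may assume $b\le1/8$, since $\tau\ge1$. By symmetry, the events $\sigma(W)\ge2$ and $\sigma(W)\le-2$ each have probability at least $7/16$. A trajectory from one to the other must visit $\{|\sigma(W)|\le1\}$. Start from $\pi$ conditioned on the first event. Every update preserves $\pi$, so the second event holds at time $\tau$ with probability at most $\frac{16}{7}\tau b$. This must be at least $\frac7{16}-\frac14$, which gives the bound.

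For the second bound, take $F=\operatorname{sign}\sigma(W)$. Its variance is at least $1-b$. It changes only if a site of $W$ is updated and one of the two states has $|\sigma(W)|\le1$. Hence $\mathcal E(F)\le4b|W|/n$. □

**Definition 6.** A symmetric non-negative matrix with zero diagonal is *$\kappa$-diffuse* if every entry, and the squared Euclidean norm of every row, is at most $\kappa$.

For example, $A/\rho$ is $(\Delta/\rho^2)$-diffuse.

**Theorem 7.** *Let $R$ be a $\kappa$-diffuse matrix with $\|R\|=1$, indexed by a set $U$ of at most $N$ sites. Suppose $\tanh\beta_{uv}\ge(1+\varepsilon)R_{uv}$ for all $u,v\in U$. Then some non-empty $W\subseteq U$ satisfies*
$$b(W)\le10N^4\exp\Big(-\frac{c\,\varepsilon^5}{\kappa\ln^6N}\Big).$$

The remaining couplings are arbitrary non-negative numbers. The proof uses three lemmas, the first of which passes from percolation to spins.

**Lemma 8.** *Let $p,q$ be symmetric non-negative matrices with $p_{uv}+q_{uv}\le\tanh\beta_{uv}$. Let $W\subseteq V$ and $0<\lambda\le1$. Suppose that, with probability at least $1-\eta$, percolation with matrix $p$ has a cluster $C$ such that $(q\mathbf 1_C)_v\ge\lambda$ for all $v\in W$. Then*
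$$b(W)\le\eta+3e^{-\lambda^2|W|/3}.$$
*Also, for any sites $u,v$, the correlation $\mathbf E\,\sigma_u\sigma_v$ is at least the probability that $u$ and $v$ lie in the same cluster.*

*Proof.* We apply the Edwards–Sokal coupling [9] to part of the interaction. Let $\beta'_{uv}=\operatorname{artanh}p_{uv}$, so that $\beta_{uv}-\beta'_{uv}\ge q_{uv}$. Give a configuration $\sigma$ and a set $\omega$ of pairs the joint weight
$$\exp\Big(\sum_{\{u,v\}}(\beta_{uv}-\beta'_{uv})\sigma_u\sigma_v\Big)\prod_{uv\in\omega}(e^{2\beta'_{uv}}-1)\,\mathbf 1[\sigma_u=\sigma_v].$$
The marginal of $\sigma$ is $\pi$. Given $\omega$, the spins form a ferromagnetic Ising model on the clusters of $\omega$.

In such a model any two spins agree with probability at least $1/2$. So, given the rest of $\omega$, the odds that $uv\in\omega$ are at least $(e^{2\beta'_{uv}}-1)/2$, which corresponds to probability $p_{uv}$. Therefore $\omega$ stochastically dominates percolation with matrix $p$. With Griffiths' inequality, this proves the last assertion.

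The event in the hypothesis is increasing, so $\omega$ has such a cluster $C$ with probability at least $1-\eta$. Condition on such an $\omega$, and let $s$ be the spin of $C$. The coupling between $C$ and any other cluster $C'$ is at least $\lambda|C'\cap W|$. Subtracting these amounts leaves a ferromagnetic model $\pi_0$, and the conditional law of $\sigma$ is proportional to $\pi_0(\sigma)e^{\lambda s\sigma(W)}$. Hence
$$\mathbf E\big[e^{-\lambda s\sigma(W)}\mid\omega\big]=\Big(\mathbf E_{\pi_0}\prod_{v\in W}(\cosh\lambda+s\sigma_v\sinh\lambda)\Big)^{-1}\le(\cosh\lambda)^{-|W|},$$
by expanding the product and applying Griffiths' inequality. The result follows from Markov's inequality, since $e^\lambda\le3$ and $\cosh\lambda\ge e^{\lambda^2/3}$. □

The next lemma gives up a little of the principal eigenvalue. In exchange it obtains a spectral gap and an eigenvector that attains its maximum at many sites. The first step is a spectral version of the extraction of expanders by Komlós and Szemerédi [15].

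**Lemma 9.** *Let $R$ be as in Theorem 7, and put $a=\varepsilon/(8\ln N)$ and $\gamma=1-2^{-a/2}$. There are sets $W\subseteq S\subseteq U$ and an irreducible $2\kappa$-diffuse matrix $Q$ on $S$, with $\|Q\|=1$, such that:*

1. *$(1+\varepsilon/2)Q\le(1+\varepsilon)R$ on $S$;*
2. *the second largest eigenvalue of $Q$ is at most $1-\gamma$;*
3. *the principal eigenvector of $Q$ attains its maximum at every site of $W$, and $|W|\ge\gamma/(3\kappa)$.*

*Proof.* Write $R_S$ for the submatrix on $S$. Choose a non-empty $S$ maximizing $\|R_S\|\,|S|^{-a}$, and let $r=\|R_S\|$. Comparing with $U$ gives $r\ge e^{-\varepsilon/8}$. The matrix $R_S$ is irreducible, since otherwise one of its blocks would be a better choice. Let $\varphi$ be its positive unit eigenvector.

Let $g$ be an eigenvector for the second eigenvalue $r_2$. It takes both signs, and we may assume that its positive part $g_+$ has support $T$ with $|T|\le|S|/2$. Then
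$$\langle g_+,R_Sg_+\rangle\ge\langle g_+,R_Sg\rangle=r_2\|g_+\|^2 .$$
By the choice of $S$, it follows that $r_2\le\|R_T\|\le2^{-a}r$.

Let $\mu=(1-\gamma)r$. Among diagonal matrices $Y$ with entries $y_v\in[0,1]$ and $\|YR_SY\|\le\mu$, choose one maximizing $\prod_vy_v$. Every $y_v$ is positive. The set $W=\{v:y_v<1\}$ is non-empty, because $\mu<r$. The constraint is therefore tight, and $Q=YR_SY/\mu$ is irreducible with norm 1.

We have $\mu\ge e^{-3\varepsilon/16}$, so $(1+\varepsilon)\mu\ge1+\varepsilon/2$. This proves (1). It also gives $Q\le\frac43R_S$, so $Q$ is $2\kappa$-diffuse.

If $Yz$ is orthogonal to $\varphi$, then $\langle z,YR_SYz\rangle\le2^{-a}r\|z\|^2$. Since $2^{-a}r/\mu=1-\gamma$, the Courant–Fischer theorem proves (2).

Let $f$ be the positive unit eigenvector of $Q$. First-order perturbation gives
$$\frac{\partial\ln\|YR_SY\|}{\partial\ln y_v}=2f_v^2 .$$
Suppose $v\in W$ and $f_u>f_v$, and choose $1<\alpha<f_u^2/f_v^2$. For small $h>0$, raise $\ln y_v$ by $\alpha h$ and lower $\ln y_u$ by $h$. This decreases the norm and increases the product, a contradiction. So $f$ is maximal on $W$.

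Finally, $\|R_{S\setminus W}\|\le\mu$, because $Y$ is the identity off $W$. By Cauchy–Schwarz, $r^2\varphi_v^2=(R_S\varphi)_v^2\le\kappa$. Therefore
$$r=\langle\varphi,R_S\varphi\rangle\le\mu+2r\sum_{v\in W}\varphi_v^2\le\mu+\frac{2\kappa|W|}{r},$$
and $|W|\ge\gamma r^2/(2\kappa)\ge\gamma/(3\kappa)$. □

Call $Q\mathbf 1_C$ the *field* of a set $C$. We now raise the edge probabilities gradually. We show that the first cluster whose field becomes appreciable anywhere has an appreciable field on all of $W$.

**Lemma 10.** *Let $Q$ be an irreducible $\kappa$-diffuse matrix on at most $N$ sites, with $\|Q\|=1$ and second eigenvalue at most $1-\gamma$, where $0<\gamma<1$. Suppose its principal eigenvector $m$ has maximum 1, attained throughout $W$. Put*
$$\ell=\Big\lceil\frac4\gamma\ln(50N)\Big\rceil,\qquad\theta=\frac1{10\ell},\qquad t=\frac{\theta^3}{400\kappa},\qquad k=\Big\lfloor\frac{\theta^2}{10\kappa}\Big\rfloor,$$
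*and assume $t\ge1$ and $|W|\ge k$. With probability at least $1-7N^4e^{-t}$, percolation with matrix $(1+1/\ell)Q$ has a cluster whose field is at least $\theta/3$ at every site of $W$.*

*Proof.* Let $s_*=1+1/\ell=1+10\theta$. Using an independent uniform variable for each pair, couple the percolations $\omega_s$ with matrices $sQ$, for $0\le s\le s_*$, so that they increase with $s$. Note that $k=\lfloor40t/\theta\rfloor>2t/\theta$.

*Exploration.* Fix $s$ and a set $B$ of at most $k$ sites. Reveal the clusters meeting $B$ by repeatedly testing an untested pair that joins a reached site to an unreached one. Let $x$ be the indicator of the final reached set, and let $J=Qx$.

Let $\nu_u$ be the sum of the success probabilities of the tests made towards $u$. Then $0\le\nu_u\le sJ_u$, with $\nu_u=sJ_u$ if $x_u=0$. Define $\xi$ by
$$x=\mathbf 1_B+\nu+\xi .$$

If $Z$ is Bernoulli with mean $p$ and $|z|\le1$, then $\mathbf Ee^{z(Z-p)}\le e^{pz^2}$. So for a fixed vector $w$ with $\|w\|_\infty\le1$, the running value of $\exp(\pm\langle w,\xi\rangle-\sum_uw_u^2\nu_u)$ is a supermartingale. Consequently
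$$|\langle w,\xi\rangle|\le\sum_uw_u^2\nu_u+2t\tag{1}$$
fails with probability at most $2e^{-2t}$.

Let $M=(I+sQ)/2$. Then $\|M^i\|\le2$ for $i\le\ell$. For each site $v$ and each $r\in\{1,1+\theta\}$, define
$$w^{v,r}=\frac12\sum_{i=0}^{\ell-1}r^{-i-1}QM^ie_v ,$$
where $e_v$ is the coordinate vector. Since $Q$ and $M$ commute, $\|w^{v,r}\|\le\ell\sqrt\kappa$.

By Cauchy–Schwarz, the entries of $QM^{i-1}Q$ are at most $2\kappa$. The identity $QM^i=\frac12QM^{i-1}+\frac s2QM^{i-1}Q$ then shows, by induction, that the entries of $QM^i$ are at most $4\kappa$. Hence $\|w^{v,r}\|_\infty\le2\ell\kappa$.

Put $h=1/(200\ell^2\kappa)$. Call $(s,B)$ *typical* if (1) holds for $\theta m$ and for all the vectors $hw^{v,r}$. This fails with probability at most $6Ne^{-2t}$.

*The shape of the field.* Suppose $(s,B)$ is typical and $\|J\|_\infty\le\theta$. We claim that
$$0.9\,\alpha m_v-0.06\,\theta\ \le\ J_v\ \le\ \alpha m_v+0.06\,\theta\qquad\text{for all }v,\tag{2}$$
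for some $\alpha$ with $0\le\alpha\le2\kappa\langle m,x\rangle$.

The bounds on $\nu$ give
$$sJ-s\theta x\le\nu\le sJ.\tag{3}$$
Apply $Q$ to (3), and write $\zeta=\frac12Q(\mathbf 1_B+\xi)$. Since $s\le2$, we obtain
$$J\le MJ+\zeta\le(1+\theta)J.$$
The entries of $M$ are non-negative, so both inequalities can be iterated $\ell$ times. This gives
$$J_v\le(M^\ell J)_v+\langle w^{v,1},\mathbf 1_B+\xi\rangle,$$
$$J_v\ge(1+\theta)^{-\ell}(M^\ell J)_v+\langle w^{v,1+\theta},\mathbf 1_B+\xi\rangle .$$
Here $(1+\theta)^{-\ell}\ge0.9$. By (1) and $\nu\le2\theta$, each inner product has absolute value at most
$$2\ell\kappa k+2\theta h\ell^2\kappa+\frac{2t}h\le\frac\theta{50}+\frac\theta{100}+\frac\theta{100}.$$

On the orthogonal complement of $m$, the eigenvalues of $M$ lie in $[-1/(2\ell),\,1-\gamma/4]$. So $M^\ell J$ differs from $\alpha m$ by at most $e^{-\gamma\ell/4}\theta\sqrt N\le\theta/50$ in each coordinate, where
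$$\alpha=\Big(\frac{1+s}2\Big)^\ell\,\frac{\langle m,x\rangle}{\|m\|^2}.$$
For $v\in W$ we have $1=(Qm)_v\le\sqrt\kappa\,\|m\|$. Thus $\alpha\le2\kappa\langle m,x\rangle$, and the claim follows.

*The good event.* Let $K=\lceil e^t\rceil$ and $s_i=is_*/K$. For $j\le k$, let $B_j$ consist of the first $j$ sites of $W$, in a fixed order. We assume from now on that:

- $(s_i,\{v\})$ is typical for all $1\le i\le K$ and all $v$;
- $(s_*,B_j)$ is typical for all $1\le j\le k$;
- at most one pair opens in each interval $(s_{i-1},s_i]$.

The first two conditions fail with total probability at most $2NK\cdot6Ne^{-2t}\le6N^4e^{-t}$. Two given pairs open in the same interval with probability at most $1/K$, so the third fails with probability at most $N^4e^{-t}$.

*Some cluster has an appreciable field.* Suppose, for a contradiction, that every cluster of $\omega_{s_*}$ has field less than $\theta/2$ everywhere. We show by induction on $j\le k$ that the exploration from $B_j$ has $\|J\|_\infty<\theta/2$. This is trivial for $j=0$.

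Passing from $B_{j-1}$ to $B_j$ adds at most one cluster, so $\|J\|_\infty<\theta$. Let $y=\langle m,x\rangle=\langle m,J\rangle$. By (1) for $\theta m$, and then by (3),
$$\begin{aligned}y&\ge j+(1-\theta)\langle m,\nu\rangle-2t/\theta\\&\ge j+(1-\theta)^2(1+10\theta)\,y-2t/\theta\\&\ge j+(1+6\theta)\,y-2t/\theta .\end{aligned}$$
Thus
$$j+6\theta y\le2t/\theta.\tag{4}$$
It follows that $\alpha\le2\kappa t/(3\theta^2)=\theta/600$, and (2) completes the induction step. But (4) is false for $j=k$.

*The first such cluster.* Let $i$ be least such that some cluster $C$ of $\omega_{s_i}$ has $\|Q\mathbf 1_C\|_\infty\ge\theta/2$. A single site has field at most $\kappa<\theta/2$, so $i\ge1$. Now $C$ is a union of at most two clusters of $\omega_{s_{i-1}}$, so its field $J$ satisfies $\|J\|_\infty<\theta$.

Apply (2) to the exploration from a site of $C$. The upper bound forces $\alpha\ge0.44\,\theta$. The lower bound then gives $J_v\ge0.336\,\theta$ on $W$. The cluster of $\omega_{s_*}$ containing $C$ has at least this field. □

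*Proof of Theorem 7.* Take $Q$, $W$ and $\gamma$ from Lemma 9. Define $\ell,\theta,t,k$ as in Lemma 10, with $2\kappa$ in place of $\kappa$. Up to absolute constants,
$$\gamma\asymp\frac{\varepsilon}{\ln N},\qquad\theta\asymp\frac\varepsilon{\ln^2N},\qquad t\asymp\frac{\varepsilon^3}{\kappa\ln^6N}.$$
We may assume $t\ge1$, since otherwise the asserted bound exceeds 1 for small $c$. Also $|W|\ge\gamma/(3\kappa)\ge k$ and $1/\ell\le\varepsilon/4$.

By Lemma 10, we can apply Lemma 8 with
$$p=(1+1/\ell)Q,\qquad q=\varepsilon Q/4,\qquad\lambda=\varepsilon\theta/12,$$
where both matrices are extended by zero. This yields
$$b(W)\le7N^4e^{-t}+3e^{-\lambda^2|W|/3}.$$
Since $\lambda^2|W|\ge c\,\varepsilon^5/(\kappa\ln^5N)$, the theorem follows. □

For regular graphs, a different argument avoids the spectral gap. We merge clusters along paths of length three, as Ajtai, Komlós and Szemerédi did on the hypercube [1], and we replace expansion by a count of cuts. We use two standard results.

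- *Janson's inequality* [13, Theorem 2.18]. Given a family of edge sets in an independent percolation, let $\mu$ be the expected number that are fully open. Let $\bar\mu$ be the expected number of ordered pairs, equal pairs included, that intersect and are both fully open. Then none is fully open with probability at most $e^{-\mu^2/\bar\mu}$.
- *Cut counting* [14]. For an integer $j\ge1$, a connected weighted graph on at most $n$ vertices has at most $n^{2j}$ cuts of weight at most $j$ times the minimum.

**Theorem 11.** *There are $c_\varepsilon,C_\varepsilon>0$ such that, if $G$ is $\Delta$-regular, $\Delta\ge C_\varepsilon\ln n$ and $\tanh\beta\ge(1+\varepsilon)/\Delta$, then some non-empty $W$ has $b(W)\le e^{-c_\varepsilon\Delta}$.*

*Proof.* Let $\delta=\varepsilon/20$. The positive constants $\eta,c_1,c_2,c_3$ below depend only on $\varepsilon$. We take $C_\varepsilon$ large in terms of them, so in particular $\Delta$ is large.

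*Choosing $W$.* In the spirit of Mader's argument [19], let $W$ be minimal under inclusion among sets with at least $\Delta/2$ sites and at most $\delta^2\Delta^2$ edges leaving them. The set $V$ qualifies, so $W$ exists.

We have $|W|>3\Delta/4$, since otherwise at least $\Delta^2/8$ edges would leave $W$. By minimality, removing one site from $W$ increases the boundary. So every site of $W$ has more than $\Delta/2$ neighbors in $W$. Also,
$$e(W_1,W_2)\ge\delta^2\Delta^2/2\quad\text{whenever } W=W_1\sqcup W_2\text{ and }|W_1|,|W_2|\ge\Delta/2,\tag{5}$$
since otherwise the part with fewer edges to $V\setminus W$ would contradict minimality.

Let $Y$ be the set of sites of $W$ with at most $\delta\Delta$ neighbors outside $W$. Then $|W\setminus Y|\le\delta\Delta$. Hence $G[Y]$ has minimum degree at least $(1-2\delta)\Delta$, and every site of $W$ has at least $\Delta/3$ neighbors in $Y$.

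*The first round.* Percolate $G[Y]$ with probability $p_1=(1+\varepsilon/2)/\Delta$. Call a cluster *large* if it has at least $\delta\Delta$ sites, and let $L$ be the union of the large clusters.

Fix $B\subseteq Y$ with $|B|\ge\delta\Delta$. We bound the probability that $B$ misses $L$ by counting tests, as in [16]. Explore the clusters meeting $B$ one after another, testing only edges to unreached sites. If none is large, then on completing some cluster we have reached $j$ sites, with $\delta\Delta\le j<2\delta\Delta$. By then at least $j(1-4\delta)\Delta$ tests have been made, with fewer than $j$ successes.

Since $p_1(1-4\delta)\Delta\ge1+\varepsilon/5$, Chernoff's bound and a sum over $j$ give
$$\mathbf{Pr}(B\cap L=\emptyset)\le e^{-c_1\Delta}.$$

For each $v\in W$, fix $\lceil\Delta/3\rceil$ of its neighbors in $Y$. For small $\eta$, there are at most $e^{c_1\Delta/2}$ ways to delete fewer than $\eta\Delta$ of them, and each way leaves at least $\delta\Delta$. So, except with probability $ne^{-c_1\Delta/2}$, every site of $W$ has at least $\eta\Delta$ neighbors in $L$. Condition on such an outcome.

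*Counting paths.* Split $L$ into non-empty unions of clusters $L_1$ and $L_2$. We claim that $G[W]$ has at least $c_2\Delta^4$ paths $(a,u,v,a')$ with $a\in L_1$ and $a'\in L_2$.

Partition $W$ into $W_1$ and $W_2$ so that each site of $W_i$ has at least $\eta\Delta/2$ neighbors in $L_i$. If both parts have at least $\Delta/2$ sites, extend each edge counted in (5) at both ends.

Otherwise, say $|W_1|<\Delta/2$. There are at least $\delta\Delta$ choices of $a\in L_1$. Each has at least $\Delta/3$ neighbors $u\in Y$. Each such $u$ has at least $\Delta/3$ neighbors $v\in W_2$, and each such $v$ has at least $\eta\Delta/2$ neighbors $a'\in L_2$.

In both cases, requiring distinct sites removes only a bounded number of options from each choice. This proves the claim.

*The second round.* Independently percolate $G[W]$ with probability $p_2=\varepsilon/(4\Delta)$. A path of length three shares exactly $i$ edges with $O(\Delta^{3-i})$ such paths, for $i=1,2,3$. So $\bar\mu=O(\mu)$ in Janson's inequality. A split crossed by at least $jc_2\Delta^4$ paths therefore has no open crossing path with probability at most $e^{-jc_3\Delta}$.

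Form a weighted graph on the large clusters, weighting each pair by the number of paths of length three between them. Its cuts are the splits above, and all have weight at least $c_2\Delta^4$. By cut counting, some split has no open crossing path with probability at most
$$\sum_{j\ge1}n^{2(j+1)}e^{-jc_3\Delta}\le2n^4e^{-c_3\Delta}.$$
Outside this event, $L$ lies in a single cluster of the union of the two rounds.

Apply Lemma 8 with $p=(p_1+p_2)A$, $q=p_2A$ and $\lambda=\varepsilon\eta/4$. We obtain
$$b(W)\le ne^{-c_1\Delta/2}+2n^4e^{-c_3\Delta}+3e^{-\lambda^2\Delta/6},$$
which is at most $e^{-c_\varepsilon\Delta}$ when $C_\varepsilon$ is large. □

## 3 Applications

Theorem 1 follows from Observation 5 and Theorem 7, with $R=A/\rho$, $\kappa=\Delta/\rho^2$ and $N=n$. Theorem 2 follows from Observation 5 and Theorem 11, after adjusting the constants.

Theorem 7 also gives a converse to Hayes's criterion in its general form. Recall that the *influence* of $u$ on $v$ is the largest change, in total variation, that the spin at $u$ can cause in the conditional law of the spin at $v$.

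**Corollary 12.** *Let $R$ be an $n\times n$ matrix with $\|R\|\ge1+\varepsilon$, such that $R/\|R\|$ is $\kappa$-diffuse for some $\kappa<1/2$. Then some spin system with influence matrix at most $R$ has*
$$\tau\ge\frac1{130\,n^4}\exp\Big(\frac{c\,\varepsilon^5}{\kappa\ln^6n}\Big).$$

*Proof.* Take the Ising model with $\tanh\beta_{uv}=(1+\varepsilon)R_{uv}/\|R\|$. The influence of $u$ on $v$ is at most
$$\sup_h\tfrac12\big(\tanh(h+\beta_{uv})-\tanh(h-\beta_{uv})\big)=\tanh\beta_{uv}\le R_{uv}.$$
Now apply Theorem 7 and Observation 5. □

For the rest of this section, let $D=\rho^2/\Delta$. When $D$ is small, a single site of maximum degree supplies a bottleneck at a somewhat lower temperature.

**Corollary 13.** *On any sequence of graphs with $n\to\infty$, if $\tanh\beta\ge(\ln^5n)/\rho$, then $\tau\ge n^{\Omega(\log n)}$.*

*Proof.* If $D\ge\ln^8n$, apply Theorem 1 with $\varepsilon=1$. Otherwise let $W$ be the neighborhood of a site $v$ of degree $\Delta$. Lemma 8 applies with $p=0$, $q=(\tanh\beta)A$, $C=\{v\}$ and $\lambda=\tanh\beta$. Here $\lambda^2|W|\ge(\ln^{10}n)/D\ge\ln^2n$, and Observation 5 finishes the proof. □

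To remove the dependence on $n$, we distinguish two cases. If some small ball has principal eigenvalue close to $\rho$, we apply Theorem 7 inside it. Otherwise short open paths rarely meet, and the spin correlations are large.

**Proposition 14.** *There is an absolute constant $c_0>0$ such that, if $\tanh\beta\ge(1+\varepsilon)/\rho$, then*
$$\tau_{\rm rel}\ge\frac n2\Big(1+\frac\varepsilon2\Big)^k,\qquad\text{where }k=\Big\lfloor\frac{c_0(\varepsilon^5D)^{1/7}}{\ln\Delta}\Big\rfloor .$$

*Proof.* The hypothesis forces $\Delta\ge2$. For a unit vector $f$, the function $F=\langle f,\sigma\rangle$ has $\mathcal E(F)\le1/n$. Hence
$$\tau_{\rm rel}\ge n\sum_{u,v}f_uf_v\,\mathbf E\,\sigma_u\sigma_v.\tag{6}$$
In particular $\tau_{\rm rel}\ge n$, so we may assume $k\ge1$. A ball of radius $k$ has at most $N=\Delta^{2k}$ sites.

Suppose first that some such ball induces a subgraph with principal eigenvalue $\rho'\ge\rho/(1+\varepsilon/2)$. Its adjacency matrix divided by $\rho'$ is $(3/D)$-diffuse, and $\tanh\beta\ge(1+\varepsilon/3)/\rho'$. Moreover,
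$$\frac{\varepsilon^5D}{\ln^6N}\ge(2c_0)^{-7}\ln N .$$
For small $c_0$, Theorem 7 therefore gives a set $W$ with $|W|\le N$ and $b(W)\le10N^{-6}$. By Observation 5, $\tau_{\rm rel}\ge nN$, which suffices.

Now suppose that no such ball exists, and let $P=(1+\varepsilon/2)A/\rho$. The restriction of $P$ to any ball of radius $k$ has norm less than 1. A closed walk of length at most $2k$ stays in such a ball around its starting point. Hence, for every site $u$,
$$P^j(u,u)\le\|Pe_u\|^2\le3/D\qquad(1\le j\le2k).\tag{7}$$

Let $f$ be a non-negative unit principal eigenvector of $A$. Choose a walk $z=(z_0,\dots,z_k)$ in $G$ with probability $f_{z_0}f_{z_k}\rho^{-k}$. These probabilities sum to 1, and for $i<j$,
$$\mathbf{Pr}(z_i=u,\ z_j=v)=f_uf_v\,(A/\rho)^{j-i}(u,v).$$

Consider percolation with matrix $P$. If $z$ is a path, let $g(z)$ be the probability, given that $z$ is open, that it is the only open path of length $k$ from $z_0$ to $z_k$. Otherwise let $g(z)=0$. These uniqueness events are disjoint for fixed endpoints, so Lemma 8 gives
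$$\sum_{u,v}f_uf_v\,\mathbf E\,\sigma_u\sigma_v\ge(1+\varepsilon/2)^k\,\mathbf E\,g(z).\tag{8}$$

A second open path would contain a segment, using no edge of $z$, that joins two sites of $z$. Therefore
$$1-g(z)\le\sum_{i<j}\sum_{r=0}^kP^r(z_i,z_j),$$
where the terms with $r=0$ cover walks that are not paths. By the inequality $f_uf_v\le(f_u^2+f_v^2)/2$ and by (7),
$$\mathbf E\,P^r(z_i,z_j)\le\sum_uf_u^2\,P^{j-i+r}(u,u)\le3/D .$$
There are at most $2k^3$ terms, so $\mathbf E\,g(z)\ge1-6k^3/D\ge1/2$ for small $c_0$. Combining (6) and (8) completes the proof. □

Theorem 3 follows, since $\ln(1+\varepsilon/2)\ge\varepsilon/3$ and removing the floor costs a factor of at most $3/2$.

Finally, we show that the exponents in Theorems 1 and 2 cannot be improved by much.

**Proposition 15.** *Let $G=K_{d,\Delta}$ with $d\le\Delta$, so that $\rho^2/\Delta=d$. At $\beta=z/\rho$, the Glauber dynamics satisfies $\tau_{\rm rel}\le4ne^{z^2d}$ and $\tau=O\big((1+z)\,n^2e^{z^2d}\big)$.*

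*Proof.* Given the spins on either side, those on the other side are independent. Let $\mu_s$ be the law on the side of size $\Delta$ when the other $d$ spins sum to $s$. Then
$$\sum_y\sqrt{\mu_s(y)\mu_{s'}(y)}=\bigg(\frac{\cosh(\beta(s+s')/2)}{\sqrt{\cosh\beta s\,\cosh\beta s'}}\bigg)^{\Delta}\ge(\cosh\beta d)^{-\Delta}\ge e^{-z^2d/2}.$$
With $\eta=e^{-z^2d}$, this gives $d_{\rm TV}(\mu_s,\mu_{s'})\le\sqrt{1-\eta}\le1-\eta/2$.

Let $E_1$ and $E_2$ be the conditional expectations given the sides of size $d$ and $\Delta$, acting on mean-zero functions in $L^2(\pi)$. The total variation bound implies $\|E_1E_2E_1\|\le1-\eta/2$. Since $E_1$ and $E_2$ are orthogonal projections,
$$\|E_1+E_2\|\le1+\|E_2E_1\|\le2-\eta/4 .$$
Tensorization of variance on each side now gives, for mean-zero $F$,
$$\frac\eta4\,\mathrm{Var}_\pi F\le\langle F,(2I-E_1-E_2)F\rangle_\pi\le n\,\mathcal E(F).$$

The bound on $\tau$ follows from $\tau\le\lceil\tau_{\rm rel}\ln(4/\min_\sigma\pi(\sigma))\rceil$ [18, Chapter 12], which applies because the heat bath dynamics has non-negative spectrum. Here $\ln(1/\min_\sigma\pi(\sigma))\le n\ln2+2\beta d\Delta\le(1+z)n$. □

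## 4 Further Discussion

Hayes's criterion uses a single number attached to the graph. Our results show that, once $\rho^2/\Delta\gg\ln^7n$, no further information about the graph can move the threshold for the zero-field ferromagnet by a constant factor. In particular, criteria based on non-backtracking walks or on other matrix norms cannot gain such a factor for this model on these graphs.

Some hypothesis on $\rho^2/\Delta$ is necessary. By Proposition 15, when $\rho^2/\Delta=O(\log n)$, mixing can be polynomial at every constant value of $\beta\rho$. Theorem 2 reaches this scale for regular graphs, but Theorem 1 does not reach it in general.

We have not determined whether the factor $\ln^6n$ in Theorem 1 can be removed. It arises because Lemma 9 provides a gap of order only $1/\ln n$, and Lemma 10 then works very close to the critical probability. We expect that the correct exponent is of order $\rho^2/\Delta$ in both Theorem 1 and Theorem 3.

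Our arguments rely on ferromagnetic couplings and on the symmetry between the two spins. They give no corresponding statement for the hard core model or for colorings, the other two applications in [11].

## References

[1] M. Ajtai, J. Komlós, and E. Szemerédi. Largest random component of a $k$-cube. *Combinatorica*, 2:1–7, 1982.

[2] N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*, 131:311–340, 2005.

[3] B. Bollobás, C. Borgs, J. Chayes, and O. Riordan. Percolation on dense graph sequences. *Annals of Probability*, 38:150–183, 2010.

[4] M. Christoph, P. Morawski, and Y. Wigderson. The critical probability for percolation on finite graphs. arXiv:2608.19145, 2026.

[5] N. Deb and S. Mukherjee. Fluctuations in mean-field Ising models. arXiv:2005.00710, 2020.

[6] A. Dembo and A. Montanari. Gibbs measures and phase transitions on sparse random graphs. *Brazilian Journal of Probability and Statistics*, 24:137–211, 2010.

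[7] J. Ding and Y. Peres. Mixing time for the Ising model: a uniform lower bound for all graphs. arXiv:0909.5162, 2009.

[8] M. Dyer, L. A. Goldberg, and M. Jerrum. Matrix norms and rapid mixing for spin systems. *Annals of Applied Probability*, 19:71–107, 2009.

[9] R. G. Edwards and A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38:2009–2012, 1988.

[10] C. Efthymiou. Spectral independence beyond uniqueness using the topological method. arXiv:2211.03753, 2022.

[11] T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science (FOCS)*, 2006.

[12] T. P. Hayes and A. Sinclair. A general lower bound for mixing of single-site dynamics on graphs. In *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science (FOCS)*, pages 511–520, 2005.

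[13] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[14] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43:601–640, 1996.

[15] J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combinatorics, Probability and Computing*, 5:79–90, 1996.

[16] M. Krivelevich and B. Sudakov. The phase transition in random graphs: a simple proof. *Random Structures and Algorithms*, 43:131–138, 2013.

[17] D. A. Levin, M. J. Luczak, and Y. Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probability Theory and Related Fields*, 146:223–265, 2010.

[18] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

[19] W. Mader. Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 37:86–97, 1972.

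[20] E. Mossel and A. Sly. Exact thresholds for Ising–Gibbs samplers on general graphs. *Annals of Probability*, 41:294–328, 2013.
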